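\documentclass[a4paper]{article}

\usepackage{amsthm,mathtools,amssymb,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Conj}[Lem]{Conjecture}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rm}[Lem]{Remark}
\newtheorem{Notation}[Lem]{Notation}
\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator*{\argmax}{\arg\!\max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Elow}{E_\infty^{lower}}
\newcommand{\Eup}{E_\infty^{upper}}

\begin{document}

\title{The Long Time Limit of Diffusion Means\\ Can Be Empty for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

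\begin{abstract}
Diffusion means are location statistics on Riemannian manifolds which depend on a time parameter. On round spheres and round real projective spaces, their long time limit is known to lie in the extrinsic mean set. We show that on a smooth manifold there may be no distribution at all for which this limit exists. We construct smooth metrics on the two dimensional torus, arbitrarily close to a fixed flat metric, for which the diffusion mean sets of every distribution alternate forever between neighborhoods of two disjoint circles. Products give examples in all higher dimensions. The known result for real projective spaces of dimension at least two is also unstable: for each distribution with a unique extrinsic mean, an arbitrarily small smooth change of the round metric destroys convergence for that distribution and all nearby ones. In contrast, for a real analytic metric on a connected compact manifold, the diffusion mean sets of every distribution converge exponentially fast in Hausdorff distance.
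\end{abstract}

\section{Introduction}
\label{sec:intro}

A probability distribution on a manifold has several competing notions of mean. Following \cite{frechet}, one can minimize an expected squared distance. The geodesic distance leads to the \textit{intrinsic mean set} and the chordal distance of an embedding to the \textit{extrinsic mean set}, see \cite{BP2003}. The \textit{diffusion mean set} $E_t(X)$ of \cite{EHHS2023} instead collects the most likely starting points of a Brownian motion which is observed at time $t$ to be distributed like $X$.

As $t\to0$, diffusion means approach the intrinsic mean set on every compact manifold, see \cite{EHHS2023} and, for finer asymptotics, \cite{Cao2026}. The limit $t\to\infty$ has been studied on particular spaces. \cite{EHHS2023} related it to the extrinsic mean on round spheres. \cite{DE2024} defined limit sets $\Elow(X)\subseteq\Eup(X)$ on arbitrary connected compact manifolds. They proved that on the round $\RP^m$ both are contained in the extrinsic mean set of the Veronese embedding, with equality if the extrinsic mean is unique, and they conjectured an extension to a class of symmetric spaces. Their general criterion, valid on any connected compact manifold, bounds the limit sets from above and allows them to be empty. Before asking what the limit is on a general manifold, one therefore has to ask whether there is a limit.

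In this paper we show that existence can fail completely. Theorem~\ref{thm:torus} gives smooth metrics on the two dimensional torus, arbitrarily close to a fixed flat one, such that
\[
\Elow(X)=\Eup(X)=\emptyset\qquad\text{for every random variable }X .
\]
So no choice of diffusion means $\mu_t\in E_t(X)$ converges, whether $X$ is a point mass, an empirical distribution, the uniform distribution or anything else. Such manifolds exist in every dimension $m\ge2$. Theorem~\ref{thm:rp} shows that the result of \cite{DE2024} is unstable for every distribution for which it asserts equality: arbitrarily small smooth perturbations of the round metric make the limit sets empty on a neighborhood of that distribution. Finally, Theorem~\ref{thm:analytic} shows that for real analytic metrics on connected compact manifolds the sets $E_t(X)$ always converge in Hausdorff distance. The torus metrics can be chosen in all Gevrey classes of order greater than one, so the analyticity assumption is optimal on the Gevrey scale.

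For a point mass, the diffusion means are the hot spots of the heat kernel. The movement of hot spots on manifolds was studied by \cite{CK1990}. \cite{EGP2019} construct solutions of the heat equation in Euclidean space with a local hot spot that approximately follows a prescribed curve, and they note that on compact manifolds hot spots converge for generic metrics and generic data. Our oscillation is caused by two families of nested wells which take turns in being optimal. This idea was used by \cite{vER2007} for Gibbs measures at low temperature, and related examples of divergent regularization paths are due to \cite{BP2022}. In those works the function to be optimized is chosen freely. Here only the metric can be chosen, all eigenfunctions depend on it, and one metric has to work for all distributions, including those for which the leading terms of the likelihood cancel. The positive result uses o-minimality, as \cite{GP2002} did for central paths, and rests on the theorem of \cite{vdDS1998}.

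\section{Preliminaries}
\label{sec:prelim}

All manifolds are connected, compact and without boundary. Unless stated otherwise, closeness of metrics refers to the $C^\infty$ topology. We first recall the statistical objects.

\begin{Def}[Diffusion means and their limits]\citep{EHHS2023,DE2024}\label{def:limits}
Let $p$ be the heat kernel of $\frac12\Delta$ on a Riemannian manifold $\M$ and let $X$ be a random variable on $\M$. Set
\[
E_t(X):=\argmin_{y\in\M}\E[-\ln p(X,y,t)] .
\]
A point $y$ belongs to $\Elow(X)$ if for every increasing sequence $t_n\to\infty$ there are $y_n\in E_{t_n}(X)$ converging to $y$. It belongs to $\Eup(X)$ if for every such sequence there are $y_n\in E_{t_n}(X)$ with a subsequence converging to $y$.
\end{Def}

In particular, both sets are empty if the $E_t(X)$ approach two disjoint closed sets along two different sequences of times.

\begin{Notation}\label{not:heat}
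We write $q:=e^{-t/2}$. Let $0=\mu_0<\mu_1\le\mu_2\le\dots$ be the eigenvalues of $-\Delta$, with real eigenfunctions $\varphi_j$ that are orthonormal for the normalized volume. By the heat kernel expansion, see \cite{chavel}, $E_t(X)$ is the set of maximizers of
\begin{equation}\label{eq:F}
F_t(y):=\E\Big[\ln\Big(1+\sum_{j\ge1}q^{\mu_j}\varphi_j(X)\varphi_j(y)\Big)\Big].
\end{equation}
\end{Notation}

As $t\to\infty$, the terms with $\mu_j\ge R$ contribute $O(q^R)$ to \eqref{eq:F}, uniformly in $y$. This follows from the Cauchy--Schwarz inequality and the boundedness of $p(x,x,1)$.

Next we fix the two wells from which all our examples are built.

\begin{Notation}\label{not:wells}
For $n\ge1$ let $r_n:=(n!)^{-2}$. Let $\chi_n$ be a smooth even function on $\R$, nondecreasing on $[0,\infty)$, which is $0$ on $[0,r_{n+1}]$ and $1$ on $[r_n/n,\infty)$. Choose $\delta_n>0$ decreasing so fast that
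\[
\delta_n\le r_n^n,\qquad n\delta_n\|\chi_n\|_{C^n}\le2^{-n},\qquad\sum_{k>n}k\delta_k\le\frac{\delta_nr_n}{n}.
\]
For $i\in\{0,1\}$ define $D_i:=\sum_{n\not\equiv i\ (\mathrm{mod}\ 2)}n\delta_n\chi_n$.
\end{Notation}

The functions $D_i:\R\to[0,1]$ are smooth, even, nondecreasing on $[0,\infty)$, and vanish only at $0$. Since $\chi_k(r_n)=0$ for $k<n$, we have for $n\equiv i\pmod 2$
\begin{equation}\label{eq:wells}
D_i(r_n)\le\frac{\delta_nr_n}{n},\qquad D_{1-i}(r)\ge n\delta_n\quad\text{for }|r|\ge\frac{r_n}{n}.
\end{equation}
The section ends with the criterion by which we will detect divergence.

\begin{Lem}\label{lem:osc}
Let $(Y,d)$ be a compact metric space and $\Sigma_0,\Sigma_1\subset Y$ disjoint nonempty closed sets. Let $D:Y\to[0,\infty)$ be continuous with zero set $\Sigma_0\cup\Sigma_1$, and let $G:Y\to\R$ be Lipschitz with $G\le0$ on $\Sigma_0\cup\Sigma_1$. Suppose that for some $c>0$ and for $i=0,1$:
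\begin{enumerate}[(a)]
\item $D(y)\ge c\,D_i(c\,d(y,\Sigma_i))$ for all $y$ near $\Sigma_i$;
\item for every small $r>0$ there is a point $y$ with $G(y)\ge cr$ and $D(y)\le D_i(r)/c$.
\end{enumerate}
Let $V_\delta:Y\to\R$ satisfy, for some $C,\gamma>0$ and all small $\delta>0$,
\begin{equation}\label{eq:V}
-CD+\delta G-C\delta^{1+\gamma}\ \le\ V_\delta\ \le\ -C^{-1}D+\delta G+C\delta^{1+\gamma}.
\end{equation}
Then any given neighborhood of $\Sigma_i$ contains all maximizers of $V_{\delta_n}$ for all large $n\equiv i\pmod2$.
\end{Lem}
\begin{proof}
Let $n\equiv i$ be large. Note that $\delta_n^\gamma\le r_n^{n\gamma}=o(r_n)$. By (b) with $r=r_n$ and \eqref{eq:wells}, a maximizer $y$ satisfies
\[
V_{\delta_n}(y)\ge-\frac{C\delta_nr_n}{cn}+c\,\delta_nr_n-C\delta_n^{1+\gamma}\ge\frac c2\,\delta_nr_n .
\]
The upper bound in \eqref{eq:V} now gives $D(y)=O(\delta_n)$, so $y$ is close to $\Sigma_0\cup\Sigma_1$. Suppose it is close to $\Sigma_{1-i}$. Then (a) and \eqref{eq:wells} force $c\,d(y,\Sigma_{1-i})<r_n/n$. Hence $G(y)\le O(r_n/n)$ and $V_{\delta_n}(y)\le o(\delta_nr_n)$, a contradiction.
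\end{proof}

\section{Divergence of Diffusion Means on a Torus}
\label{sec:torus}

Let $\ell:=1/4$. On $\mathbb T:=(\R/2\pi\Z)\times(\R/2\ell\Z)$, with coordinates $(s,z)$, we consider metrics
\[
g_\rho:=\rho(z)\,(ds^2+dz^2)
\]
with $\rho$ close to $1$. A function $h(z)e^{iks}$ is an eigenfunction with eigenvalue $\lambda$ exactly if
\begin{equation}\label{eq:ode}
h''=(k^2-\lambda\rho)\,h .
\end{equation}
Let $\lambda_k$ be the lowest periodic eigenvalue of \eqref{eq:ode}. It is simple, and it is the only $\lambda$ for which there is a positive periodic solution. We call this solution $h_k$.

For $\rho=1$ the spectrum consists of the numbers $k^2+(4\pi l)^2$ with $k,l\in\Z$, and $(4\pi)^2>81$. By the min-max principle we may therefore assume that $|\lambda_k-k^2|<1/10$ for $k\le8$, and that the only nonzero eigenvalues of $g_\rho$ below $80$ are the double eigenvalues $\lambda_1,\dots,\lambda_8$.

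The proof has three parts. We first place the wells $D_0,D_1$ at the maxima of $h_1$, at the minima of $h_1$ and at the minima of $h_2$. We then show that for every distribution the leading term of the likelihood drives the means to one of these three pairs, and that a second term is always present. This second term provides the function $G$ for Lemma~\ref{lem:osc}, which concludes the proof.

\subsection{Construction of the Metric}

We start with a metric of period $\ell$ for which the three extremal sets are intervals.

\begin{Lem}\label{lem:base}
There are smooth functions $\rho$ on $\R/\ell\Z$, arbitrarily $C^\infty$-close to $1$, such that:
\begin{enumerate}[1)]
\item The sets $I_1=\argmax h_1$, $I_2=\argmin h_1$ and $I_3=\argmin h_2$ are disjoint closed intervals of positive length.
\item Each of the three gaps between them contains a closed interval $J$ of positive length on which $\rho$ is constant and the numbers $\lambda_k\rho-k^2$, $1\le k\le8$, are positive and distinct.
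\end{enumerate}
\end{Lem}
\begin{proof}
For a smooth function $f$ on $\R/\ell\Z$ there is a unique pair $(\Gamma,c)$, consisting of a periodic function and a constant, with
\begin{equation}\label{eq:Gamma0}
\Gamma''=c-3f'^2,\qquad\Gamma(3\ell/8)=0 .
\end{equation}
First take $f$ even, with values in $[0,1]$ and support in $[-\ell/8,\ell/8]$, such that $I_1:=\{f=1\}$ is an interval of positive length. Then $c>0$ and $\Gamma$ is even, so
\[
\Gamma(z)=\frac c2\big((z-\ell/2)^2-(\ell/8)^2\big)\qquad\text{on }[\ell/8,7\ell/8].
\]
Choose short intervals $I_2$ around $\ell/4$ and $I_3$ around $\ell/2$, so that
\begin{equation}\label{eq:signs}
\Gamma>0\text{ on }I_2,\qquad\Gamma<0\text{ on }I_3 .
\end{equation}
These signs survive $C^1$-small changes of $f$. By such a change we arrange that $f=1$ on $I_1$, $f=0$ on $I_2\cup I_3$, and $0<f<1$ elsewhere. Each gap contains a point where $f''<0$. Replacing $f$ near that point by its Taylor polynomial, we may also assume that $f=a_0-a(z-z_0)^2/2$ with $a>0$ on some interval in each gap, where the constants depend on the gap.

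On a smaller interval $J$ replace this polynomial by
\[
a_0+\tau^{-1}\ln\cos\big(\sqrt{a\tau}\,(z-z_0)\big)
\]
and interpolate with a fixed cutoff. This gives a family $f_\tau$ which is smooth in $(\tau,z)$ for $\tau$ near $0$, satisfies $f_0=f$, and equals $f$ near $I_1\cup I_2\cup I_3$.

Let $\chi$ be a cutoff which is $1$ near $I_3$ and vanishes near $I_1$, $I_2$ and the intervals $J$. For unknown $(\Gamma,c)$ put
\[
y:=\tau f_\tau-\tau^2\chi\Gamma,\qquad\rho:=1-y''-y'^2,\qquad\lambda:=\frac4{1+\tau^2c}.
\]
Then $e^y$ solves \eqref{eq:ode} with $k=1$ and eigenvalue $1$. For $\tau\ne0$, the function $\exp(\lambda(y+\tau^2\Gamma))$ solves \eqref{eq:ode} with $k=2$ and eigenvalue $\lambda$ if and only if
\begin{equation}\label{eq:Gamma}
\Gamma''=c+v^2-\lambda\,(v+\tau\Gamma')^2,\qquad\text{where }v:=f_\tau'-\tau(\chi\Gamma)' .
\end{equation}
At $\tau=0$ this is the equation in \eqref{eq:Gamma0}. Its linearization there is $(\Gamma,c)\mapsto\Gamma''-c$, an isomorphism from $\{\Gamma\in C^2:\Gamma(3\ell/8)=0\}\times\R$ onto $C^0$. The implicit function theorem gives solutions for small $\tau$, depending smoothly on $\tau$ and still satisfying \eqref{eq:signs}. Differentiating \eqref{eq:Gamma} bounds each derivative of $\Gamma$ uniformly in $\tau$. Hence $\rho\to1$ in $C^\infty$ as $\tau\to0$.

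Both solutions are positive, so they are $h_1$ and $h_2$. For $\tau>0$,
\[
\frac{\ln h_1}{\tau}=f_\tau-\tau\chi\Gamma,\qquad\frac{\ln h_2}{\lambda\tau}=f_\tau+\tau(1-\chi)\Gamma .
\]
Both functions tend to $f$ uniformly, so their maxima lie near $I_1$ and their minima near $I_2\cup I_3$. The first equals $f$ near $I_1\cup I_2$ and is positive near $I_3$ by \eqref{eq:signs}. The second equals $f$ near $I_3$ and is positive near $I_2$. This proves 1).

On $J$, the function $h_1$ is a multiple of $\cos(\sqrt{a\tau}(z-z_0))$, so $\rho=1+a\tau$ there. At $\tau=0$ the derivative of the simple eigenvalue $\lambda_k$ is $-k^2$ times the mean of $\partial_\tau\rho=-f''$, which is zero. Thus $\lambda_k\rho-k^2=k^2a\tau+O(\tau^2)$ on $J$, which proves 2).
\end{proof}

The intervals $J$ allow us to steer all eight equations with the single function $\rho$.

\begin{Lem}\label{lem:control}
Fix $\rho$ as in Lemma~\ref{lem:base} and an interval $[z_-,z_+]$ containing one of the intervals $J$. There is a finite dimensional space $\mathcal B$ of smooth functions supported in $J$ with the following property. Let $\tilde\rho$ be sufficiently close to $\rho$ in $C^0$. For $1\le k\le8$, let $\tilde\lambda_k$ be sufficiently close to $\lambda_k$, and prescribe values and first derivatives at $z_-$ and $z_+$ sufficiently close to those of $h_k$. Then there is $\beta\in\mathcal B$ such that each of the equations
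\[
h''=\big(k^2-\tilde\lambda_k(\tilde\rho+\beta)\big)h,\qquad1\le k\le8,
\]
has a solution with the prescribed data at both ends. Moreover, $\beta\to0$ as the perturbations tend to zero.
\end{Lem}
\begin{proof}
Consider the map which sends $\beta$ to the $16$ data at $z_+$ of the solutions with the prescribed data at $z_-$. By the implicit function theorem it suffices to find $\mathcal B$ on which the derivative of this map, for the unperturbed problem, is bijective.

The variation $w_k$ of $h_k$ solves $w_k''=(k^2-\lambda_k\rho)w_k-\lambda_k\beta h_k$ with zero data at $z_-$. For every solution $\psi$ of the $k$-th unperturbed equation,
\begin{equation}\label{eq:wronski}
(w_k'\psi-w_k\psi')(z_+)=-\lambda_k\int_J\beta\,h_k\psi\,dz .
\end{equation}
On $J$, the function $h_k$ is a nonzero multiple of $\cos(\omega_kz+\theta_k)$, with distinct $\omega_k>0$. Take for $\psi$ the two solutions which equal $\cos(\omega_kz+\theta_k)$ and $\sin(\omega_kz+\theta_k)$ on $J$. The products $h_k\psi$ are then multiples of
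\[
1+\cos(2\omega_kz+2\theta_k),\qquad\sin(2\omega_kz+2\theta_k),\qquad1\le k\le8 .
\]
These $16$ functions are linearly independent on every interval. Let $\mathcal B$ be their span, multiplied by a nonnegative bump function in $J$. The $16$ integrals in \eqref{eq:wronski} then form coordinates on $\mathcal B$, so the derivative is bijective.
\end{proof}

\begin{Lem}\label{lem:metric}
There are smooth functions $\rho$ on $\R/2\ell\Z$, arbitrarily $C^\infty$-close to $1$, for which $\lambda_1,\dots,\lambda_8$ are linearly independent over $\Q$ and the following holds. For each
\[
(j,\sigma)\in\{(1,+1),(1,-1),(2,-1)\}
\]
there are points $b_0$ and $b_1=b_0+\ell$ and a number $\eta>0$ such that:
\begin{enumerate}[1)]
\item $\argmax\sigma h_j=\{b_0,b_1\}$, and $\sigma(h_j(b_i)-h_j(z))=\eta D_i(z-b_i)$ for $z$ near $b_i$.
\item $h_k(b_0)=h_k(b_1)$ and $h_k'(b_0)=h_k'(b_1)$ for $1\le k\le8$.
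\item The seven numbers $h_k'(b_0)/h_k(b_0)$, $1\le k\le 8$, $k\ne j$, are linearly independent over $\Q$.
\end{enumerate}
\end{Lem}
\begin{proof}
Lift $\rho$ and $h_k$ from Lemma~\ref{lem:base} to $\R/2\ell\Z$. For each $(j,\sigma)$, the set $\argmax\sigma h_j$ now consists of two intervals, with midpoints $b_0$ and $b_1=b_0+\ell$. Enlarge all six intervals slightly to disjoint closed intervals which avoid the intervals $J$. Choose rationally independent $\tilde\lambda_k$ close to $\lambda_k$, and a small $\eta>0$.

On the enlarged interval around a point $b_i$ of type $(j,\sigma)$, define
\[
\tilde h_j(z):=h_j(z)-\sigma\eta D_i(z-b_i),\qquad\tilde\rho:=\frac{j^2-\tilde h_j''/\tilde h_j}{\tilde\lambda_j}.
\]
For $k\ne j$, let $\tilde h_k$ solve \eqref{eq:ode} on this interval, with $\tilde\lambda_k$ and $\tilde\rho$, with $\tilde h_k(b_i)=h_k(b_i)$ and with $\tilde h_k'(b_i)$ close to $h_k'(b_i)$. Choose these derivatives to be the same for $i=0,1$ and to satisfy 3).

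The formula for $\tilde\rho$ makes sense on slightly larger intervals. Using cutoffs, extend it to a function on the circle which is $C^\infty$-close to $\rho$. Now apply Lemma~\ref{lem:control} in each of the six gaps. After adding six small corrections to $\tilde\rho$, the $\tilde h_k$ extend to periodic solutions. They are uniformly close to the $h_k$, hence positive, so the $\tilde\lambda_k$ are the lowest eigenvalues of the new equations.

Properties 2) and 3) hold by construction. On the two enlarged intervals of type $(j,\sigma)$ we have $\sigma\tilde h_j\le\max\sigma h_j$, with equality only at $b_0$ and $b_1$. Outside them, $\sigma h_j$ stays a fixed amount below its maximum. Since $h_j$ is constant near $b_i$, property 1) follows.
\end{proof}

\subsection{Expansion of the Likelihood}

From now on $\rho$ is as in Lemma~\ref{lem:metric}. We rescale $h_k$ so that $\int h_k^2\rho=\int\rho$, which affects only the constants $\eta$. With this normalization $h_k\to1$ uniformly as $\rho\to1$, and we assume $1/2\le h_k\le2$ for $k\le8$.

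Maximizing the likelihood over $s$ can be a degenerate problem, so a Taylor expansion is not enough. We use an expansion of Newton--Puiseux type instead.

\begin{Notation}
Let $B_q:=\prod_{k=1}^8[\frac12q^{\lambda_k},2q^{\lambda_k}]$. For $\kappa\in\Q^8$, the \emph{weight} of the monomial $u^\kappa=\prod_ku_k^{\kappa_k}$ is $\kappa\cdot\lambda=\sum_k\kappa_k\lambda_k$.
\end{Notation}

By rational independence, distinct monomials have distinct weights. So for small $q$, a nonzero finite linear combination of monomials with least weight $w$ has modulus between two positive multiples of $q^w$ on $B_q$.

\begin{Lem}\label{lem:puiseux}
Let $W:(0,\infty)^8\to\R$ be semialgebraic and bounded near the origin. Then $W$ is continuous on $B_q$ for small $q$. For every $R$ there is a finite sum with real coefficients and exponents in $\Q^8$ such that
\[
W(u)=\sum_{\kappa\cdot\lambda<R}c_\kappa u^\kappa+O(q^R)\qquad\text{uniformly for }u\in B_q\text{ as }q\to0 .
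\]
\end{Lem}
\begin{proof}
A semialgebraic function is continuous outside the zero set of some nonzero polynomial, and it satisfies $P(u,W(u))=0$ for some nonzero polynomial $P(u,T)$, see \citet[Chapter~2]{BCR}. By the observation above, a nonzero polynomial has no zero on $B_q$ for small $q$. Hence $W$ is continuous on $\bigcup_{q<q_0}B_q$ for some $q_0>0$.

Let $\mathbb K$ be the field of formal series $\sum c_\kappa u^\kappa$ with complex coefficients, exponents in $\Q^8$, and finitely many terms below each weight. The least weight defines a real valuation for which $\mathbb K$ is complete. The residue field is $\mathbb C$ and the value group is divisible, so $\mathbb K$ is algebraically closed, see \cite{EP2005}. Write
\[
P=a(u)\prod_{l=1}^d(T-\xi_l),\qquad\xi_l\in\mathbb K,
\]
and let $\xi_l^L$ be the finite sum of the terms of $\xi_l$ of weight less than $L$.

The coefficients of $P-a\prod_l(T-\xi_l^L)$ are finite combinations of monomials of weight at least $L-C$, with $C$ independent of $L$. Substituting $T=W(u)$ and dividing by $a(u)$ gives
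\[
\prod_{l=1}^d|W(u)-\xi_l^L(u)|=O(q^{L-C'})\qquad\text{on }B_q,
\]
with $C'$ independent of $L$. We may increase $R$ so that distinct roots $\xi_l$ differ at a weight less than $R$. Taking $L$ large, we obtain $\min_l|W-\xi_l^R|=O(q^R)$. The difference of two distinct truncations $\xi_l^R$, divided by $q^R$, tends to infinity in modulus uniformly on $B_q$. The set $\{(q,u):0<q<q_0,\ u\in B_q\}$ is connected, so for small $q_0$ the nearest truncation is the same throughout. Its real part is the required sum.
\end{proof}

\begin{Notation}\label{not:Psi}
For a random variable $X=(S,Z)$ on $\mathbb T$ put
\[
A_k(s):=2h_k(Z)\cos k(s-S).
\]
Let $\Psi(s,u)$ be the Taylor polynomial of degree $100$ at $u=0$ of $\E[\ln(1+\sum_{k=1}^8u_kA_k(s))]$, and let
\[
W(u):=\max_s\Psi(s,u).
\]
\end{Notation}

By \eqref{eq:F} and the description of the spectrum below $80$, we have uniformly in $z$
\begin{equation}\label{eq:profile}
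\max_sF_t(s,z)=W\big(q^{\lambda_1}h_1(z),\dots,q^{\lambda_8}h_8(z)\big)+O(q^{80}).
\end{equation}
Since $\Psi$ is a polynomial in $u$, $\cos s$ and $\sin s$, the function $W$ is semialgebraic. By \emph{the expansion of $W$} we mean the sum in Lemma~\ref{lem:puiseux} with $R=80$. Its first term takes one of three forms.

\begin{Lem}\label{lem:first}
For every $X$, the term of least weight in the expansion of $W$ is $au_1$ with $a>0$, or $au_1^2$ with $a<0$, or $au_2$ with $a<0$.
\end{Lem}
\begin{proof}
On $B_q$ we have $u_2=o(u_1^2)$ and $u_k=o(u_2)$ for $k\ge3$. All estimates below are uniform in $s$.

\textit{Case 1} ($\E[A_1]\not\equiv0$). Then $W=(a+o(1))u_1$ with $a=\max_s\E[A_1(s)]$. This is positive because $\E[A_1]$ has mean zero in $s$.

\textit{Case 2} ($\E[A_1]\equiv0$ and $\min_s\E[A_1(s)^2]>0$). Then $\Psi=-\frac12u_1^2\,\E[A_1(s)^2]+o(u_1^2)$, so $W=(a+o(1))u_1^2$ with $a<0$.

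\textit{Case 3} ($\E[A_1]\equiv0$ and $A_1(s_0)=0$ almost surely for some $s_0$). Then $S=s_0\pm\pi/2$ almost surely. Thus $A_1(s)=\pm2h_1(Z)\sin(s-s_0)$ and $\E[A_2(s)]=a\cos2(s-s_0)$, where $a=-2\E[h_2(Z)]<0$. It follows that
\begin{align*}
\Psi(s,u)&=\Psi(s,u_1,0,\dots,0)+u_2\E[A_2(s)]+o(u_2)\\
&=-\big(2\E[h_1(Z)^2]+o(1)\big)\,u_1^2\sin^2(s-s_0)+au_2+o(u_2).
\end{align*}
Hence $W=(a+o(1))u_2$.
\end{proof}

Many of the later terms can vanish for special distributions. The next lemma shows that they cannot all vanish. The reason is that the single variable $s$ cannot compensate for strict concavity in two directions.

\begin{Lem}\label{lem:second}
If $\rho$ is sufficiently close to $1$, then for every $X$ the expansion of $W$ contains a monomial which involves one of $u_3,\dots,u_6$.
\end{Lem}
\begin{proof}
We first show that, for $\rho$ close to $1$, every $X$ and every $s$ satisfy at least one of the following:
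\begin{enumerate}[(i)]
\item $\E[A_k(s)]\ne0$ for some $k\in\{3,\dots,6\}$;
\item the matrix $(\E[A_k(s)A_l(s)])_{3\le k,l\le6}$ has rank at least two.
\end{enumerate}
Otherwise there are counterexamples with $\rho\to1$, and hence $h_k\to1$. Pass to a weak limit of the laws of $s-S$. This gives a random angle $\theta$ such that $v=(\cos k\theta)_{3\le k\le6}$ has mean zero and a second moment matrix of rank at most one. So $v$ lies almost surely on a fixed line through the origin. The functions $\cos4\theta$ and $\cos5\theta$ have no common zero, and
\[
\cos3\theta+\cos5\theta=2\cos\theta\cos4\theta,\qquad\cos4\theta+\cos6\theta=2\cos\theta\cos5\theta .
\]
Therefore $v\ne0$, and the line determines $\cos\theta$ and hence $v$. Thus $v$ is a nonzero constant with mean zero, which is impossible.

Now fix such a $\rho$ and suppose that, for some $X$, the expansion of $W$ does not involve $u_3,\dots,u_6$. Put $u^0:=(q^{\lambda_k})_k$ and $\varepsilon:=q^{\lambda_6}/2$. If $d\in\R^8$ is supported in the coordinates $3,\dots,6$ and $|d|\le\varepsilon$, then $u^0+d\in B_q$. As $2\lambda_6<80$, we get uniformly in $d$
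\begin{equation}\label{eq:flat}
W(u^0+d)=W(u^0)+o(\varepsilon^2).
\end{equation}
Choose a maximizer $s(u)$ of $\Psi(\cdot,u)$ such that $\cos s(u)$ and $\sin s(u)$ are semialgebraic, for instance the lexicographically largest point on the unit circle. Lemma~\ref{lem:puiseux} applies to these two bounded functions, whose expansions have no terms of negative weight. So $s(u)$ is continuous on $B_q$ and tends uniformly to some $s_0$ as $q\to0$.

Suppose that (i) holds at $s_0$. Since $\partial_{u_k}\Psi(s_0,0)=\E[A_k(s_0)]$, there is $c>0$ such that a step $d$ of length $\varepsilon$ in the $k$-th coordinate, with suitable sign, gives
\[
W(u^0+d)\ge\Psi(s(u^0),u^0+d)\ge W(u^0)+c\varepsilon .
\]
This contradicts \eqref{eq:flat}.

Suppose that (ii) holds at $s_0$. Since $\partial_{u_k}\partial_{u_l}\Psi(s_0,0)=-\E[A_k(s_0)A_l(s_0)]$, there are $c>0$ and a plane in the coordinates $3,\dots,6$ on which the Hessian of $\Psi(s,\cdot)$ is at most $-2c$, for all $(s,u)$ near $(s_0,0)$. On the circle $|d|=\varepsilon$ in this plane, the function $d\mapsto s(u^0+d)-s(u^0-d)$ is continuous and odd, where $s$ is regarded as a real coordinate near $s_0$. It therefore vanishes at some $d$. With $s^*:=s(u^0\pm d)$ we obtain
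\[
W(u^0)\ge\Psi(s^*,u^0)\ge\frac{W(u^0+d)+W(u^0-d)}2+c\varepsilon^2 ,
\]
again contradicting \eqref{eq:flat}.
\end{proof}

\subsection{Divergence of Diffusion Mean Sets}

We can now prove the main result.

\begin{Thm}\label{thm:torus}
Every $C^\infty$ neighborhood of the flat metric $ds^2+dz^2$ on $\mathbb T$ contains a smooth metric $g_\rho$ with the following property. For every random variable $X$ on $\mathbb T$ there are a point $b\in\R/2\ell\Z$ and increasing times $t_n\to\infty$ such that all accumulation points of $E_{t_{2n}}(X)$ lie on the circle $\{z=b\}$ and all accumulation points of $E_{t_{2n+1}}(X)$ lie on the circle $\{z=b+\ell\}$. In particular,
\[
\Elow(X)=\Eup(X)=\emptyset .
\]
The limit sets are also empty for every random variable on the product of $(\mathbb T,g_\rho)$ with any connected compact Riemannian manifold.
\end{Thm}
\begin{proof}
Take $\rho$ from Lemma~\ref{lem:metric}, close enough to $1$ for Lemma~\ref{lem:second}, and fix $X$. Let $au_j^\nu$ be the first term from Lemma~\ref{lem:first} and let $\sigma$ be the sign of $a$. Then $(j,\sigma)$ is one of the three pairs in Lemma~\ref{lem:metric}. Let $b_0,b_1$ be the associated points.

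By Lemma~\ref{lem:second}, the expansion contains a monomial which is not a power of $u_j$. Let $c_\kappa u^\kappa$ be the nonzero term of this kind with least weight $w$. Then $\nu\lambda_j<w<80$, and for some $w'\in(w,80]$
\begin{equation}\label{eq:two}
W(u)=W_0(u_j)+c_\kappa u^\kappa+O(q^{w'})\qquad\text{on }B_q .
\end{equation}
Here $W_0$ is a finite combination of rational powers with $W_0'(x)=(a\nu+o(1))x^{\nu-1}$ as $x\to0$.

Write $h=(h_1,\dots,h_8)$ and define
\[
\delta:=q^{w-\nu\lambda_j},\qquad D(z):=\sigma\big(h_j(b_0)-h_j(z)\big),\qquad G(z):=c_\kappa\big(h(z)^\kappa-h(b_0)^\kappa\big),
\]
\[
V_\delta(z):=q^{-\nu\lambda_j}\Big(\max_sF_t(s,z)-W_0\big(q^{\lambda_j}h_j(b_0)\big)-c_\kappa q^wh(b_0)^\kappa\Big).
\]
By the mean value theorem, $W_0(q^{\lambda_j}h_j(b_0))-W_0(q^{\lambda_j}h_j(z))$ lies between two positive multiples of $q^{\nu\lambda_j}D(z)$. Together with \eqref{eq:profile} and \eqref{eq:two}, this gives \eqref{eq:V} with $\gamma=(w'-w)/(w-\nu\lambda_j)$.

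We check the other assumptions of Lemma~\ref{lem:osc} for $Y=\R/2\ell\Z$ and $\Sigma_i=\{b_i\}$, using the three properties in Lemma~\ref{lem:metric}. By 1), $D\ge0$ vanishes only at $b_0,b_1$ and equals $\eta D_i(z-b_i)$ near $b_i$, so (a) holds. By 2), $G(b_0)=G(b_1)=0$. Since $h_j'(b_i)=0$ and $\kappa_k\ne0$ for some $k\ne j$, properties 2) and 3) give
\[
G'(b_i)=c_\kappa h(b_i)^\kappa\sum_{k\ne j}\kappa_k\frac{h_k'(b_i)}{h_k(b_i)}\ne0 .
\]
So (b) holds with one of the points $b_i\pm r$.

The $z$-coordinate of every point of $E_t(X)$ maximizes $V_\delta$. The first claim follows with $b=b_0$ and the times $t_n$ at which $\delta=\delta_n$.

On a Riemannian product the heat kernel factorizes. Hence $E_t((X_1,X_2))=E_t(X_1)\times E_t(X_2)$ for any joint law, and the last claim follows.
\end{proof}

\begin{Rm}\label{rm:gevrey}
The function $\rho$ can be chosen in the intersection $\mathcal G$ of all Gevrey classes of order greater than one. This algebra contains cutoff functions and is stable under differentiation and under composition with analytic functions. Choose $f$, the $\chi_n$ and all cutoffs in $\mathcal G$. In Notation~\ref{not:wells}, require in addition that $n\delta_n\sup_k\|\chi_n^{(k)}\|_\infty/k!^{1+1/n}\le2^{-n}$. Then $D_0,D_1\in\mathcal G$. The function $\Gamma$ solves the ordinary differential equation \eqref{eq:Gamma}, which is polynomial with coefficients in $\mathcal G$, so $\Gamma\in\mathcal G$ by \cite{Komatsu1980}. The final $\rho$ is obtained from these functions by the explicit formulas above and therefore lies in $\mathcal G$.
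\end{Rm}

\section{Divergence of Diffusion Means on Real Projective Spaces}
\label{sec:rp}

Let $m\ge2$ and represent points of $\RP^m$ by unit vectors $x=(x_0,x_1,y)$, $y\in\R^{m-1}$, in an orthonormal basis $e_0,\dots,e_m$. The first nonzero eigenvalue of the round metric is $\Lambda:=2(m+1)$. Its eigenspace consists of the harmonic quadratic forms and contains the orthogonal functions
\[
Q_1:=1-(m+1)x_0^2,\qquad Q_2:=(m-1)x_1^2-|y|^2 .
\]
The function $Q_1$ is maximal on the whole hyperplane $\{x_0=0\}$, and this is where we will place the wells.

To do so we adapt the familiar method of prescribing an eigenfunction on a surface by a conformal factor. Let $e\perp e_0$ be a unit vector and consider the group $O(m-1)$ which fixes $e_0$ and $e$. Away from the projective line through $e_0$ and $e$, the round metric splits as $g_B+g_F$. Here $g_F$ is the part tangent to the orbits and $g_B$ is the part on the two dimensional orthogonal complement. The metric $\rho g_B+g_F$ has volume element $\rho\,d\mathrm{vol}$ and Dirichlet form
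\begin{equation}\label{eq:dirichlet}
\int\big(|\nabla^Bu|^2+\rho|\nabla^Fu|^2\big)\,d\mathrm{vol},
\end{equation}
so on invariant functions its Laplacian is $\rho^{-1}\Delta$, where $\Delta$ is the round Laplacian. Suppose that $\psi-Q_1$ is invariant, small, and supported in a fixed compact set which avoids the line and $\{Q_1=0\}$. Then
\begin{equation}\label{eq:prescribe}
\rho:=-\frac{\Delta\psi}{\Lambda\psi},
\end{equation}
extended by $1$ outside that set, defines a smooth metric close to the round one for which $\psi$ is an eigenfunction with eigenvalue $\Lambda$. We first use this to split the first eigenspace.

\begin{Lem}\label{lem:split}
There are smooth metrics $g_\tau$ on $\RP^m$, which are round on a fixed neighborhood of $\{x_0=0\}$ and tend to the round metric as $\tau\to0$, such that for small $\tau>0$:
\begin{enumerate}[1)]
\item $\Lambda=\mu_1<\mu_2<\min(\mu_3,2\mu_1)$.
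\item A first eigenfunction $\psi$ equals $Q_1$ on that neighborhood, tends uniformly to $Q_1$, and is maximal exactly on $\{x_0=0\}$.
\item A second eigenfunction tends to $Q_2$ in $C^1$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $H=O(1)\times O(1)\times O(m-1)$ act on $(x_0,x_1,y)$. Apply \eqref{eq:prescribe} with $e=e_1$ and $\psi=Q_1+\tau\beta$, where $\beta$ is smooth, $H$-invariant and compactly supported in the dense open set
\[
\Omega:=\{x_0\ne0,\ y\ne0,\ Q_1\ne0\}.
\]
Then 2) holds once 1) is known, and $\rho=1-\tau(\Delta+\Lambda)\beta/(\Lambda Q_1)+O(\tau^2)$. By \eqref{eq:dirichlet} and analytic perturbation theory, see \citet[Chapter~VII]{Kato}, the derivatives at $\tau=0$ of the eigenvalues issuing from $\Lambda$ are the eigenvalues of the quadratic form
\[
u\mapsto\int\frac{(\Delta+\Lambda)\beta}{\Lambda Q_1}\,\big(\Lambda u^2-|\nabla^Fu|^2\big)\,d\mathrm{vol}
\]
on the first eigenspace. The function $Q_1$ lies in the kernel of this form, since its pairing with $u$ is $\int u\,(\Delta+\Lambda)\beta=0$. The orthogonal complement of $Q_1$ is the sum of the spaces
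\[
\R Q_2,\qquad\R x_0x_1,\qquad\operatorname{span}\{x_0y_i\},\qquad\operatorname{span}\{x_1y_i\},\qquad\{\text{harmonic quadratic forms in }y\},
\]
where the last one is omitted if $m=2$. These are irreducible and pairwise inequivalent under $H$. So the form is diagonal in this decomposition, and its eigenvalue on a summand $U$ is
\[
\mathcal L_\beta(P_U):=\int\beta\,(\Delta+\Lambda)\Big(\frac{P_U}{\Lambda Q_1}\Big)\,d\mathrm{vol}.
\]
Here $P_U$ is the average of $\Lambda u^2-|\nabla^Fu|^2$ over an orthonormal basis of $U$. Spherical harmonics of degrees one and two on $\mathbb S^{m-2}$ have eigenvalues $m-2$ and $2(m-1)$. Hence the $P_U$ are, in the above order and up to positive factors,
\begin{equation}\label{eq:PU}
Q_2^2,\quad x_0^2x_1^2,\quad x_0^2(\Lambda|y|^2-m+2),\quad x_1^2(\Lambda|y|^2-m+2),\quad|y|^2\big(\Lambda|y|^2-2(m-1)\big).
\end{equation}

For small $\varepsilon>0$, let $x^*\in\{Q_1=0\}$ be a point with
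\[
x_0^2=\frac1{m+1},\qquad x_1^2=\frac1{m+1}-\varepsilon,\qquad|y|^2=\frac{m-1}{m+1}+\varepsilon .
\]
At $x^*$ the functions \eqref{eq:PU} are positive, of orders $\varepsilon^2,1,1,1,\varepsilon$. Fix $\varepsilon$ so that $P_U(x^*)$ is strictly smallest for $U=\R Q_2$.

We claim that some $\beta$ satisfies $\mathcal L_\beta(P_U)=P_U(x^*)$ for all $U$. By finite dimensional duality, it suffices to show that a linear combination $P$ of the $P_U$ which is annihilated by all $\mathcal L_\beta$ vanishes at $x^*$. Such a $P$ is $H$-invariant, so $(\Delta+\Lambda)(P/Q_1)=0$ on $\Omega$. Multiplying by $Q_1^3$ and letting $x\to x^*$ gives $2P(x^*)|\nabla Q_1(x^*)|^2=0$. Since $\nabla Q_1(x^*)\ne0$, the claim follows.

For this $\beta$, the two lowest eigenvalues of the form are simple, with eigenvectors $Q_1$ and $Q_2$. This gives 1) and, by elliptic regularity, 3).
\end{proof}

The assumption of the next theorem says that $X$ has a unique extrinsic mean in the Veronese embedding. Under this assumption, \cite{DE2024} prove that for the round metric both limit sets consist of that point.

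\begin{Thm}\label{thm:rp}
Let $m\ge2$ and let $X$ be a random variable on $\RP^m$ such that the largest eigenvalue of $\E[XX^T]$ is simple. Then every $C^\infty$ neighborhood of the round metric contains a smooth metric for which
\[
\Elow(X')=\Eup(X')=\emptyset
\]
for all $X'$ whose law lies in some weak neighborhood of the law of $X$.
\end{Thm}
\begin{proof}
Let $e_0,\dots,e_m$ be an eigenbasis of $\E[XX^T]$, where $e_0$ belongs to the smallest eigenvalue and $e_1$ to the largest. Then $\E[Q_1(X)]>0$ and $\E[Q_2(X)]>0$. Put
\[
e:=\frac{e_1+e_2}{\sqrt2},\qquad e':=\frac{e_1-e_2}{\sqrt2},\qquad\alpha(x):=\arccos|\langle x,e\rangle|,\qquad\Sigma(b):=\{x_0=0,\ \alpha=b\}.
\]
On the hyperplane, $Q_2=mx_1^2-1$. For $0<b<\pi/2$, the maximum of $Q_2$ on $\Sigma(b)$ is attained only at $x(b):=[e\cos b+e'\sin b]$, and
\begin{equation}\label{eq:levelmax}
Q_2(x(b))=m\cos^2(b-\pi/4)-1 .
\end{equation}

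Let $b_0:=\pi/8$, let $b_1\in[5\pi/16,7\pi/16]$ be a parameter, and write $\Sigma_i:=\Sigma(b_i)$. Take $g_\tau$ and $\psi$ from Lemma~\ref{lem:split}. Let $\zeta:\R\to[0,1]$ be an even cutoff with small support which is $1$ near $0$, and set
\[
\tilde\psi:=\psi+\eta\,\zeta(x_0)\sum_{i=0,1}\zeta(\alpha-b_i)\big(1-D_i(\alpha-b_i)\big).
\]
The added term is invariant under the group fixing $e_0$ and $e$. Its support avoids the line through these points and the set $\{Q_1=0\}$, and lies where $g_\tau$ is round and $\psi=Q_1$. So \eqref{eq:prescribe}, applied on this support, yields a metric for which $\tilde\psi$ is an eigenfunction with eigenvalue $\Lambda$. This metric depends continuously on $b_1$ and tends to $g_\tau$ as $\eta\to0$, uniformly in $b_1$.

Choose first $\tau>0$ and then $\eta>0$ small. The inequalities in Lemma~\ref{lem:split} persist. With suitable signs, $\varphi_1$ is a positive multiple of $\tilde\psi$, and $\varphi_2$ is as $C^1$-close as we wish to a fixed positive multiple of $Q_2$ and depends continuously on $b_1$. By \eqref{eq:levelmax}, the difference $\max_{\Sigma_1}\varphi_2-\max_{\Sigma_0}\varphi_2$ is positive for $b_1=5\pi/16$ and negative for $b_1=7\pi/16$. Fix $b_1$ so that the two maxima have a common value $v$.

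The laws of the $X'$ with $a_1:=\E[\varphi_1(X')]>0$ and $a_2:=\E[\varphi_2(X')]>0$ form a weakly open set which contains the law of $X$. For such $X'$, \eqref{eq:F} gives
\[
F_t=q^{\mu_1}a_1\varphi_1+q^{\mu_2}a_2\varphi_2+O\big(q^{\min(\mu_3,2\mu_1)}\big).
\]
So, up to an additive constant depending on $t$, the function $q^{-\mu_1}F_t$ satisfies \eqref{eq:V} with
\[
\delta:=q^{\mu_2-\mu_1},\qquad D:=1+\eta-\tilde\psi,\qquad G:=a_2(\varphi_2-v).
\]
The function $D\ge0$ vanishes exactly on $\Sigma_0\cup\Sigma_1$, where $G\le0$. Near $\Sigma_i$,
\[
D=(m+1)x_0^2+\eta D_i(\alpha-b_i).
\]
The distance to $\Sigma_i$ is at most a constant times $\max(|x_0|,|\alpha-b_i|)$, and $D_i$ is nondecreasing on $[0,\infty)$ with $D_i(r)=O(r^2)$. This proves (a) in Lemma~\ref{lem:osc}.

A maximizer of $\varphi_2$ on $\Sigma_i$ is close to $x(b_i)$. The derivative of \eqref{eq:levelmax} is bounded away from zero at $b_0$ and on the range of $b_1$. Hence $\varphi_2$ has a nonzero derivative at this maximizer along the round geodesic through $[e]$. That geodesic lies in the hyperplane. Moving along it by a small distance $r$ in the suitable direction gives $G\ge cr$ and $D=\eta D_i(r)$, which is (b). By Lemma~\ref{lem:osc}, the sets $E_t(X')$ approach $\Sigma_0$ along one sequence of times and $\Sigma_1$ along another.
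\end{proof}

\begin{Rm}
The theorem applies to point masses. So there are metrics arbitrarily close to the round one for which the hot spots of $p(x,\cdot,t)$ have no limit, for an open set of points $x\in\RP^m$.

The theorem has no analogue on spheres. For a metric on $\mathbb S^m$ close to the round one, every normalized first eigenfunction is $C^2$-close to a normalized linear function and thus has a unique maximum. By \eqref{eq:F}, the sets $E_t(X)$ then converge to a single point whenever $\sum_{\mu_j=\mu_1}\E[\varphi_j(X)]\varphi_j\ne0$, which is an open and dense condition.
\end{Rm}

\section{Convergence of Diffusion Means for Analytic Metrics}
\label{sec:analytic}

The wells $D_i$ vanish to infinite order at the origin. We now show that no example can be analytic. The tool is the following theorem.

\begin{Thm}\citep{vdDS1998}\label{thm:vdds}
Let $\R_{an^*}$ be the expansion of the ordered real field by all functions on cubes $[0,1]^n$ given by series $\sum c_\alpha\xi^\alpha$ whose support lies in a product of well-ordered subsets of $[0,\infty)$ and which satisfy $\sum|c_\alpha|r^{|\alpha|}<\infty$ for some $r>1$. Then $\R_{an^*}$ is o-minimal. Every definable function of one variable either vanishes for small $q>0$ or is asymptotic to $cq^a$ as $q\to0$, for some real $a$ and $c\ne0$.
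\end{Thm}

\begin{Thm}\label{thm:analytic}
Let $\M$ be a connected compact real analytic manifold with a real analytic metric, and let $X$ be any random variable on $\M$. Then $E_\infty:=\Elow(X)=\Eup(X)$ is nonempty and compact, and there is $c>0$, depending on $\M$ and $X$, such that the Hausdorff distance satisfies
\[
d_H(E_t(X),E_\infty)=O(e^{-ct})\qquad\text{as }t\to\infty .
\]
\end{Thm}
\begin{proof}
The function $(y,r)\mapsto\varphi_j(y)e^{r\sqrt{\mu_j}}$ is harmonic on $\M\times(-1,1)$. By the interior estimates for analytic elliptic equations, see \cite{MN1957}, every point of $\M$ is therefore the center of an analytic chart, independent of $j$ and containing $[-2,2]^m$, in which
\[
\varphi_j(y)=\sum_\alpha c_{j,\alpha}y^\alpha,\qquad\sum_\alpha|c_{j,\alpha}|2^{|\alpha|}\le Ce^{\sqrt{\mu_j}}\|\varphi_j\|_\infty .
\]
Finitely many of the cubes $[-1,1]^m$ cover $\M$. Both $\|\varphi_j\|_\infty$ and $j$ are bounded polynomially in $\mu_j$, so for small $q_0>0$
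\[
\sum_{j\ge1}(2q_0)^{\mu_j}\,Ce^{\sqrt{\mu_j}}\|\varphi_j\|_\infty^2\le\frac12 .
\]

The additive semigroup $\mathcal S$ generated by $\mu_0,\mu_1,\dots$ has finitely many elements below each bound and is thus well-ordered. Consider the Banach algebra of series in $(\xi,y)$ with support in $\mathcal S\times\mathbb N_0^m$ and norm $\sum|c_\alpha|2^{|\alpha|}$. For each $x\in\M$, the series $\sum_{j\ge1}(q_0\xi)^{\mu_j}\varphi_j(x)\varphi_j(y)$ has norm at most $1/2$. Substituting it into the power series of $\ln(1+\cdot)$ gives an element of norm at most $\ln2$, whose coefficients are continuous in $x$. Taking expectations coefficientwise preserves this bound. Treating each orthant separately, we see that $F_t(y)$ is definable in $\R_{an^*}$ as a function of $(q,y)\in(0,q_0]\times[-1,1]^m$.

Embed $\M$ analytically in a Euclidean space by finitely many eigenfunctions and use the chordal distance $d$, which is bi-Lipschitz equivalent to the geodesic one. Then $\M$ and the family of nonempty compact sets $E_t(X)$, indexed by $q\in(0,q_0]$, are definable. For each $y$, the bounded definable function $q\mapsto d(y,E_t(X))$ has a limit as $q\to0$. These functions are $1$-Lipschitz in $y$, so the convergence is uniform. Hence $E_t(X)$ converges in Hausdorff distance to a nonempty compact set $E_\infty$, which equals both sets in Definition~\ref{def:limits}.

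The set $E_\infty$ is definable, being the zero set of the limit function. So $d_H(E_t(X),E_\infty)$ is a definable function of $q$ which tends to zero. By Theorem~\ref{thm:vdds} it is $O(q^a)$ for some $a>0$.
\end{proof}

Every connected compact Riemannian manifold of dimension one is isometric to a round circle. So the dimension two in Theorem~\ref{thm:torus} is the smallest possible.

\section{Outlook}
\label{sec:outlook}

On connected compact manifolds, the long time limit of diffusion means exists for every distribution if the metric is analytic, and it can fail to exist for every distribution if the metric is only smooth or Gevrey. Symmetric spaces are analytic. In the setting of the conjecture of \cite{DE2024} the limit therefore exists, but our results do not identify it with an extrinsic mean set. They show that no such identification can hold on a whole $C^\infty$ neighborhood of the round metric on $\RP^m$, $m\ge2$, or of the flat metric on $\mathbb T$.

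To treat all distributions at once we used the circle symmetry of the torus, which turns the control of eight eigenfunctions into a problem about ordinary differential equations. We expect that the topology plays no role.

\begin{Conj}
Every connected compact manifold of dimension at least two carries a smooth Riemannian metric for which $\Eup(X)=\emptyset$ for every random variable $X$.
\end{Conj}

A second question lies between Remark~\ref{rm:gevrey} and Theorem~\ref{thm:analytic}. Our constructions need cutoff functions, and our convergence proof needs convergent power series. Neither is available for metrics in a general quasianalytic class, and we do not know whether diffusion means always converge for such metrics.

\end{document}
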